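# A Sharp Threshold for the Gap Between a Vector Variational Inequality Over a Product Set and Its System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ansari, Schaible and Yao observed that a solution of a vector quasi-variational inequality problem over a product set (in short, VQVIP) also solves the associated system (in short, SVQVIP). We study how far this implication is from being reversible. Suppose there are $m$ players and $p$ criteria, and put $r=\min\{m,p\}$. For $k<r$ let $K^{(k)}$ be the set of points which satisfy the inequality for all coalitions of at most $k$ players; $k=1$ gives the system. We work with fixed compact convex constraint sets in Hilbert spaces and measure strong monotonicity by the contraction factor $q<1$ of a forward step.

For every $q>\sqrt{k/r}$ we construct smooth potential problems, with a polyhedral ordering cone, in which (VQVIP) has a single solution while $K^{(1)}\supseteq\dots\supseteq K^{(k)}$ is any prescribed chain of nonempty compact metric spaces. The constant is optimal: for $q<\sqrt{k/r}$ and every pointed solid closed convex cone, the diameter of $K^{(k)}$ is at most an explicit multiple of the diameter of the solution set of (VQVIP). For the Pareto cone and $m\ge p$, the critical value of $q/\sqrt{1-q^2}$ has order $k/\sqrt p$.

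**Key words:** Coalitions, multicriteria games, product sets, strongly monotone maps, systems of vector variational inequalities, universality.

## 1. Introduction and Model Formulation

A scalar variational inequality over a product set is equivalent to a system with one inequality for each factor. This fact underlies decomposition methods and applications to Nash equilibria; see for example [15].

Games with vector payoffs go back to Shapley [17]. Systems of vector variational inequalities were studied in [3], and vector variational inequalities over product sets in [2].

Ansari, Schaible and Yao [4, Lemma 2.1] noted that one half of the scalar equivalence survives in the vector case: solutions of (VQVIP) solve (SVQVIP). They obtained their existence results for the system through this inclusion.

The solution set of a single monotone vector variational inequality has a good deal of structure. For the Pareto cone in finite dimensions it is connected under strong monotonicity [12], and for continuous monotone data whenever it is bounded [10]. Equilibrium sets of general games can be very complicated [8], but such universality results impose no monotonicity. We know of no earlier result which measures the gap between the two solution sets of [4].

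The purpose of this paper is to measure that gap. In Section 3 we show that the system can have any nonempty compact metric space as its solution set, although the data are smooth and strongly monotone and (VQVIP) has exactly one solution. Thus the conclusion in [4] that the system is solvable cannot be strengthened to any topological property which some nonempty compact metric space lacks. The same happens when coalitions of $k<\min\{m,p\}$ players may deviate. In Section 4 we prove that the monotonicity constant of these examples is optimal. Below it, for constant constraint maps, the lemma of [4] has a quantitative converse.

Let $I=\{1,\dots,m\}$. For $i\in I$ let $K_i$ be a nonempty compact convex subset of a real Hilbert space $X_i$, and put
$$X=\prod_{i\in I}X_i,\qquad K=\prod_{i\in I}K_i,\qquad \|x\|^2=\sum_{i\in I}\|x_i\|^2 .$$
Let $Y$ be a real vector space of finite dimension $p$, ordered by a pointed closed convex cone $C$ with nonempty interior. Throughout, $r=\min\{m,p\}$. Inner products are written $(\cdot,\cdot)$, and $\langle u,v\rangle$ is the value of an operator $u$ at $v$.

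The data are maps $f_i\colon K\to L(X_i,Y)$ and constraint maps $A_i\colon K\to2^{K_i}$ with nonempty convex values. Put $A(x)=\prod_iA_i(x)$. For $k\ge1$ consider the problem
$$(\mathrm{VQVIP}_k)\quad\begin{cases}\text{find }\bar x\in A(\bar x)\text{ such that}\\[2pt] \displaystyle\sum_{i\in S}\langle f_i(\bar x),y_i-\bar x_i\rangle\notin-\operatorname{int}C,\quad\forall y\in A(\bar x),\ S\subseteq I,\ |S|\le k,\end{cases}$$
and denote its solution set by $K^{(k)}$. The cases $k=m$ and $k=1$ are the problems (VQVIP) and (SVQVIP) of [4], with solution sets $K_s$ and $K_{ss}$. Hence
$$K_s=K^{(m)}\subseteq\dots\subseteq K^{(2)}\subseteq K^{(1)}=K_{ss}.$$
A related notion for scalar games is the $k$-lateral equilibrium of [5].

## 2. Preliminaries and Basic Results

Let $C^*$ be the dual cone and $B=\{\xi\in C^*:\xi(y^0)=1\}$, where $y^0\in\operatorname{int}C$. The set $B$ is compact and convex, and it spans $Y^*$. For $\xi\in Y^*$ define $f^\xi=(f_i^\xi)_{i\in I}\colon K\to X$ by $(f_i^\xi(x),v)=\xi(\langle f_i(x),v\rangle)$. To specify a family $\{f_i\}_{i\in I}$ it suffices to give maps $f^\xi$ which depend affinely on $\xi\in B$. Put
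$$\Lambda_i(x)=\{\xi\in B:(f_i^\xi(x),y_i-x_i)\ge0\ \ \forall y_i\in A_i(x)\}.$$

The first lemma combines the usual scalarization [17] with Helly's theorem. Its second assertion parallels results on $t$-wise optimal allocations [9, 14].

**LEMMA 2.1.** *A point $x\in A(x)$ belongs to $K^{(k)}$ if and only if $\bigcap_{i\in S}\Lambda_i(x)\ne\emptyset$ whenever $1\le|S|\le k$. Consequently $K^{(k)}=K_s$ for $k\ge r$.*

*Proof.* By separation, the convex set $\{\sum_{i\in S}\langle f_i(x),y_i-x_i\rangle:y\in A(x)\}$ misses $-\operatorname{int}C$ exactly when some $\xi\in B$ is nonnegative on it. Since $x_i\in A_i(x)$ for all $i$, this means that $\xi\in\Lambda_i(x)$ for all $i\in S$. The sets $\Lambda_i(x)$ are convex and lie in an affine space of dimension $p-1$, so Helly's theorem gives the second assertion. □

From now on $A_i(x)=K_i$ for all $x$ and $i$.

**DEFINITION 2.1.** Let $0\le q<1$. The family $\{f_i\}_{i\in I}$ is *relatively $q$-monotone* if for each $\xi\in C^*\setminus\{0\}$ there is $\tau>0$ such that $\mathrm{Id}-\tau f^\xi$ is $q$-Lipschitz on $K$.

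For such a family let $d=x-y$ and $w=\tau(f^\xi(x)-f^\xi(y))$. Then $\|d-w\|\le q\|d\|$, and so
$$\|w\|\le2\|d\|,\qquad (w,d)\ge(1-q)\|d\|^2,\qquad (w,d)\ge\sqrt{1-q^2}\,\|w\|\,\|d\|. \tag{1}$$
The last inequality follows from $2(w,d)\ge\|w\|^2+(1-q^2)\|d\|^2$.

**REMARK 2.1.** (a) If each $f^\xi$, $\xi\in B$, is $\mu$-strongly monotone and $L$-Lipschitz, one can take $q=\sqrt{1-\mu^2/L^2}$. For gradients of functions whose Hessians have spectrum in $[\mu,L]$, one can take $q=(L-\mu)/(L+\mu)$.

(b) A relatively $q$-monotone family is Lipschitz and relatively pseudomonotone. So it satisfies the hypotheses of [4, Theorem 3.1 and Corollary 3.1] with $D=K$.

(c) For such a family, the scalar variational inequality for $f^\xi$ on $K$ has exactly one solution for each $\xi\in B$. By Lemma 2.1 these solutions form $K_s$.

We shall need three known theorems.

**THEOREM 2.1** (John [11]). *Let $B$ be a compact set spanning a space of dimension $p$. There are an inner product with $\|\xi\|\le1$ on $B$, unit vectors $\xi_1,\dots,\xi_n\in B$ with $n\le p(p+1)/2$, and numbers $c_i>0$ with sum $1$, such that $\sum_ic_i(\xi,\xi_i)^2=\|\xi\|^2/p$ for all $\xi$.*

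**THEOREM 2.2** (Blekherman, Dey, Shu and Sun [6]). *If all principal submatrices of order $n-1$ of a symmetric matrix $M$ of order $n\ge3$ are positive semidefinite, then every eigenvalue of $M$ is at least $-\operatorname{tr}M/(n(n-2))$.*

**THEOREM 2.3** (Lovett and Meka [13]). *Let finitely many vectors $g_j\in\mathbb R^n$ and numbers $c_j\ge0$ satisfy $\sum_j\exp(-c_j^2/16)\le n/16$. Then there is $s\in[-1,1]^n$, with at least $n/2$ coordinates equal to $\pm1$, such that $|(s,g_j)|\le c_j\|g_j\|$ for all $j$.*

In [13] these coordinates have modulus at least $1-\delta$ for an arbitrarily small $\delta>0$. The form above follows by compactness.

## 3. Prescribed Solution Sets of (SVQVIP) and (VQVIP$_k$)

For $1\le k<r$ let $C_k$ be the cone of vectors in $\mathbb R^r$ in which any $k$ coordinates have a nonnegative sum. Its dual cone has the base
$$B=\Big\{\lambda\in[0,1]^r:\sum_i\lambda_i=k\Big\}.$$
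We write $\mathbf 1=(1,\dots,1)$ and $\Delta(Z)=\{(z,\dots,z):z\in Z\}$.

**THEOREM 3.1.** *Let $1\le k<r$ and $\sqrt{k/r}<q<1$. Let $G$ be a compact convex subset of a separable Hilbert space $H$, and let $G\supseteq Z_1\supseteq\dots\supseteq Z_k$ be closed sets containing $0$. Take $m=p=r$, $X_i=H$, $K_i=G$ and $C=C_k$. There is a smooth map $\Phi\colon X\to\mathbb R^r$ whose partial derivatives $f_i=\partial_i\Phi$ form a relatively $q$-monotone family with*
$$K^{(l)}=\Delta(Z_l)\quad(1\le l\le k),\qquad K^{(k+1)}=K_s=\{0\}.$$

*Proof.* Put $a=k/r$, and for $x\in X$ let $z=\frac1r\sum_ix_i$. For $j=1,\dots,k$ choose a smooth function $\rho_j\colon H\to[0,1]$ with bounded first and second derivatives which vanishes exactly on $Z_j$. A rapidly convergent sum of bump functions on countably many balls whose union is $H\setminus Z_j$ will do.

Let $E_j$ be the $r\times r$ matrix which replaces each of the first $k-j+2$ coordinates by their average and fixes the others. For $0<\varepsilon<1/k$ put
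$$T(z)=\mathrm{Id}-\varepsilon\sum_{j=1}^k\rho_j(z)(\mathrm{Id}-E_j).$$
This matrix is doubly stochastic with positive diagonal. In particular it maps $B$ into $B$. For $\lambda\in B$ write $t=t(z)=T(z)\lambda$ and define
$$\Phi^\lambda(x)=\frac{1+a}2\|x\|^2-\sum_lt_l(z)\,(z,x_l).$$
This expression is affine in $\lambda$, so $\Phi^\lambda=\lambda\circ\Phi$ for a smooth map $\Phi\colon X\to\mathbb R^r$. Since $\sum_l\nabla t_l=0$, differentiation gives
$$f_i^\lambda(x)=(1+a)x_i-t_iz-\frac1r\sum_lt_lx_l-R^\lambda(x),\qquad R^\lambda(x)=\frac1r\sum_l(z,x_l-z)\nabla t_l(z). \tag{2}$$
With $\delta=\max_l\|x_l-z\|$ we have $\|R^\lambda(x)\|\le c\varepsilon\delta$ on $K$, where $c$ does not depend on $x$, $\lambda$ or $\varepsilon$.

*Step 1: monotonicity.* For $\varepsilon=0$ the map $\mathrm{Id}-f^\lambda$ acts on $H^r$ through the symmetric matrix
$$\frac1r(\lambda\mathbf 1^T+\mathbf 1\lambda^T)-a\,\mathrm{Id}.$$
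Its eigenvalues lie in $\{\pm\|\lambda\|/\sqrt r,\,-a\}$. As $\|\lambda\|^2\le k$, its norm is at most $\sqrt{k/r}$. For $\varepsilon>0$ the Hessian of $\Phi^\lambda$ changes by $O(\varepsilon)$, uniformly on $K\times B$. Fix $\varepsilon$ so small that all the maps $\mathrm{Id}-f^\lambda$ are $q$-Lipschitz on $K$ and $rc\varepsilon<1$.

*Step 2: $K_{ss}\subseteq\Delta(G)$.* Let $x\in K_{ss}$, and let $h\in H$ be a unit vector with $(h,z)\ge0$. Choose $i$ maximizing $(h,x_i)$, and then $\lambda\in\Lambda_i(x)$. The point
$$y=\frac1{1+a}\Big(t_iz+\frac1r\sum_lt_lx_l\Big)$$
is a convex combination of $0,z,x_1,\dots,x_r$, so it lies in $G$. By (2), the inequality $(f_i^\lambda(x),y-x_i)\ge0$ gives $(1+a)\|x_i-y\|\le c\varepsilon\delta$. Therefore
$$(1+a)(h,x_i)\le(1+a)(h,y)+c\varepsilon\delta\le(h,z)+a(h,x_i)+c\varepsilon\delta .$$
Thus $(h,x_l-z)\le c\varepsilon\delta$ for all $l$. These $r$ numbers have sum zero, so each has modulus at most $rc\varepsilon\delta$. For every unit vector $h$, this argument applies to $h$ or to $-h$. Hence $\delta\le rc\varepsilon\delta$, and $\delta=0$.

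*Step 3: the diagonal.* Let $x=(z,\dots,z)\in K$. By (2), $f_i^\lambda(x)=(1-t_i)z$. In particular $0\in K_s$. If $z\ne0$, the test point $0\in G$ shows that $\lambda\in\Lambda_i(x)$ exactly when $t_i=1$. This holds exactly when $\lambda$ equals $1$ on the support $N_i$ of the $i$th row of $T(z)$. Hence
$$\bigcap_{i\in S}\Lambda_i(x)\ne\emptyset\iff\Big|\bigcup_{i\in S}N_i\Big|\le k .$$

Let $j\in\{0,\dots,k\}$ be the number of indices $l$ with $z\in Z_l$, and put $J=\{1,\dots,k-j+1\}$. Then $N_i=J$ for $i\in J$, and $N_i=\{i\}$ otherwise. The largest size of $\bigcup_{i\in S}N_i$ with $|S|\le l$ is therefore $\min\{r,\,l+k-j\}$. Since $r>k$, Lemma 2.1 shows that $x\in K^{(l)}$ if and only if $l\le j$. □

**REMARK 3.1.** (a) Every nonempty compact metric space embeds in $\ell_2$ with a chosen point at the origin, and the closed convex hull of its image is compact. So every decreasing chain of $k$ nonempty compact metric spaces occurs.

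(b) With $\varepsilon=0$ the same proof gives a linear, relatively $\sqrt{k/r}$-monotone family with $K^{(k)}=\Delta(G)$ and $K_s=\{0\}$.

(c) The examples exist for all $m,p$ with $\min\{m,p\}=r$. One can add players with $X_i=\{0\}$. One can also add a criterion, replacing $C$ by $C\times\mathbb R_+$ and $\Phi$ by $(\Phi,\Phi^\lambda)$ for a fixed $\lambda\in B$. This creates no new scalarizations.

(d) The cone $C_1$ is the Pareto cone, and $C_{r-1}$ is linearly isomorphic to it. In particular, two players and two criteria realize any nonempty compact metric space as $K_{ss}$ as soon as $q>1/\sqrt2$.

For the system itself, the shape of the cone plays no role if there are enough players.

**THEOREM 3.2.** *Let $p\ge2$, let $C$ be any cone as in Section 1, and let $1/\sqrt p<q<1$. For every nonempty compact metric space $Z$ there is a relatively $q$-monotone problem with at most $p(p+1)/2$ players such that $K_s$ is a singleton and $K_{ss}$ is homeomorphic to $Z$.*

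*Proof.* Assume $0\in Z\subset H=\ell_2$, and let $G$ be the closed convex hull of $Z\cup(-Z)$. Put $g(z)=(1-\varepsilon\operatorname{dist}(z,Z))z$. For small $\varepsilon>0$ the scalar factor lies in $(0,1]$ on $G$, and $g$ is $q\sqrt p$-Lipschitz on $G$.

Apply Theorem 2.1 to $B$. Let $X_i$ be $H$ with its inner product multiplied by $c_i$, and let $K_i=G$. With $z=\sum_ic_ix_i$ define
$$f_i^\xi(x)=x_i-(\xi,\xi_i)\,g(z),\qquad\xi\in B.$$
The map $x\mapsto z$ is nonexpansive and $\sum_ic_i(\xi,\xi_i)^2\le1/p$. Hence the family is relatively $q$-monotone.

Since $(\xi,\xi_i)g(z)\in G$, we have $\xi\in\Lambda_i(x)$ if and only if $x_i=(\xi,\xi_i)g(z)$. So for $x\in K_{ss}$ we have $x_i=t_ig(z)$ with $|t_i|\le1$, and $z=(\sum_ic_it_i)g(z)$. Either $z=0$, and then $x=0$, or $z\in Z$ and all $t_i=1$. In both cases $x\in\Delta(Z)$. Conversely, $\xi_i\in\Lambda_i(x)$ for $x\in\Delta(Z)$. Thus $K_{ss}=\Delta(Z)$.

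A nonzero point of $K_s$ would give $\xi\in B$ with $(\xi,\xi_i)=1$ for all $i$. Then $1\le1/p$, which is false. □

For the Pareto cone and larger coalitions we have the following example.

**EXAMPLE 3.1.** Let $1\le k<m=p$, $C=\mathbb R^p_+$ and $K_i=[-1,1]\subset\mathbb R$. Let $B$ be the unit simplex. Put $\beta=kp/(p-k)$ if $k\le p/2$, and $\beta=-p$ otherwise, so that $|\beta|\le2k$. For $\lambda\in B$ define
$$v=\beta(\mathbf 1/p-\lambda),\qquad N=\frac1p(v\mathbf 1^T-\mathbf 1v^T),\qquad f^\lambda(x)=x+Nx .$$
The matrix $N$ is skew. Since $v\perp\mathbf 1$, we have $N\mathbf 1=v$ and $\|N\|=\|v\|/\sqrt p\le\nu:=2k/\sqrt p$. The choice $\tau=1/(1+\nu^2)$ shows that the family is relatively $q$-monotone with
$$q=\frac{\nu}{\sqrt{1+\nu^2}}=\frac{k}{\sqrt{k^2+p/4}} .$$
By Remark 2.1(c), $K_s=\{0\}$. Given $S$ with $|S|=k$, let $\lambda$ be uniform on $S$ if $k\le p/2$, and let $\lambda$ vanish on $S$ otherwise. Then $f_i^\lambda(\mathbf 1)=1+v_i=0$ for $i\in S$. Hence $\mathbf 1\in K^{(k)}$.

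## 4. Optimality of the Threshold

Call a vector *$k$-sparse* if it has at most $k$ nonzero coordinates. We begin with two tools of approximate Carathéodory type; see [1, 16, 18] for that subject.

The first transfers Theorem 2.2 to copositive matrices. The passage from copositivity to semidefiniteness in its proof goes back to [7].

**LEMMA 4.1.** *Let $1\le k<n$ and $c=\frac{n-k}{k(n-1)}$. Let $N$ be a symmetric matrix of order $n$ with $b^TNb\ge0$ for all $k$-sparse probability vectors $b$. Then for every probability vector $b$,*
$$(1-c)\,b^TNb+c\sum_ib_iN_{ii}\ge0. \tag{3}$$

*Proof.* All $N_{ii}$ are nonnegative, which settles the case $k=1$. Fix $k\ge2$ and argue by induction on $n$.

Let $n=k+1$, so that $c=(n-1)^{-2}$. We may assume $b^TNb<0$. The set $\Omega=\{v:v^TNv<0\}$ misses the boundary of $\mathbb R^n_+$. So its component $\Omega_0$ containing $b$ lies in the open orthant. Diagonalizing $N$ shows that $\Omega=\Omega_0\cup(-\Omega_0)$. Hence no vector in $\Omega$ has a zero coordinate, and all principal submatrices of order $n-1$ are positive semidefinite. Apply Theorem 2.2 to the matrix $(\sqrt{b_ib_j}\,N_{ij})$ and evaluate its quadratic form at the unit vector $(\sqrt{b_i})$. This gives
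$$n(n-2)\,b^TNb+\sum_ib_iN_{ii}\ge0,$$
which is (3).

Let $n>k+1$ and $c'=\frac{n-1-k}{k(n-2)}$. Define
$$N'_{ij}=(1-c')N_{ij}+\tfrac12c'(N_{ii}+N_{jj}).$$
The matrix $N'$ has the same diagonal as $N$. By induction, $b^TN'b\ge0$ for all $(n-1)$-sparse probability vectors $b$. Applying the preceding case to $N'$ gives (3), because $(1-c')\big(1-(n-1)^{-2}\big)=1-c$. □

The second tool follows the discrepancy method of Reis and Rothvoss [16]. They require equal weights and incur a logarithmic factor. Arbitrary weights suffice here.

**LEMMA 4.2.** *Let $v_1,\dots,v_m\in\mathbb R^p$, and let $b^0$ be a probability vector with $\sum_ib^0_iv_i=0$. Put $\sigma=\sum_ib_i^0\|v_i\|$. For every $k\ge1$ there is a $k$-sparse probability vector $b$ with $\|\sum_ib_iv_i\|_\infty\le400\sigma/k$.*

*Proof.* If $k\le400$ or $\sigma=0$, use a single $v_i$ with $\|v_i\|\le\sigma$. Otherwise, consider a probability vector $b$ with $N>k$ nonzero coordinates and $\sum_ib_i\|v_i\|=\sigma$. Put $\eta=2\sigma/N$. The set $J$ of indices with $b_i>0$ and $b_i\|v_i\|\le\eta$ has $n\ge N/2>200$ elements. The vectors $g_j=(b_iv_{ij})_{i\in J}$, $1\le j\le p$, satisfy $\sum_j\|g_j\|^2\le n\eta^2$.

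Apply Theorem 2.3 to the nonzero $g_j$ with $c_j=24\eta/\|g_j\|$, together with the vectors $(b_i)_{i\in J}$ and $(b_i\|v_i\|)_{i\in J}$ with constants $0$. Its hypothesis holds, since $e^{-t}\le1/t$ bounds the sum by $2+n/36\le n/16$. After a change of sign, at least $N/8$ coordinates of the resulting vector $s$ equal $-1$.

Replace $b_i$ by $b_i(1+s_i)$ for $i\in J$. The result is a probability vector with the same value of $\sum_ib_i\|v_i\|$ and at most $7N/8$ nonzero coordinates. Each coordinate of $\sum_ib_iv_i$ changes by at most $48\sigma/N$.

Start from $b^0$ and repeat this step until the vector is $k$-sparse. The total change is at most $(48\sigma/k)\sum_{l\ge0}(7/8)^l=384\sigma/k$. □

For the rest of the section let $1\le k<r$, and let $q_*$ be either of the following numbers:
$$q_*=\sqrt{k/r}\quad\text{(any cone $C$)},\qquad q_*=\frac{k}{\sqrt{k^2+400^2p}}\quad(C=\mathbb R^p_+). \tag{4}$$

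**LEMMA 4.3.** *Let $\xi\mapsto u^\xi$ be a linear map from $Y^*$ to $\mathbb R^m$, let $\alpha\in\mathbb R^m$ have positive coordinates, and let $\gamma>0$. Assume that*

(i) *$u^\xi\ne0$ and $(u^\xi,\alpha)\ge\gamma\|u^\xi\|\|\alpha\|$ for all $\xi\in C^*\setminus\{0\}$;*

(ii) *for each $S\subseteq I$ with $|S|\le k$ there is $\xi\in C^*\setminus\{0\}$ such that $u_i^\xi\le0$ for all $i\in S$.*

*Then $\gamma^2\le1-q_*^2$.*

*Proof.* Normalize $\|\alpha\|=1$. Consider first an arbitrary cone. Let $P$ be the orthogonal projection onto $\{u^\xi:\xi\in Y^*\}$, a space of dimension at most $r$. Let $y_1,\dots,y_m$ be the columns of $P$, and put $e=P\alpha=\sum_i\alpha_iy_i$. Then
$$0<\|e\|\le1,\qquad\sum_i\alpha_i\|y_i\|\le\sqrt{\operatorname{tr}P}\le\sqrt r .$$

Let $y$ be a nonnegative combination of at most $k$ of the $y_i$. Since $(u^\xi,y_i)=u_i^\xi$, condition (ii) gives $\xi\in C^*\setminus\{0\}$ with $(u^\xi,y)\le0$. By (i), $(u^\xi,e-y)\ge\gamma\|u^\xi\|$. Hence
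$$\|e-y\|\ge\gamma. \tag{5}$$

Discard the $y_i$ which vanish, and minimize $R=\sum_i\beta_i\|y_i\|$ subject to $\sum_i\beta_iy_i=e$ and $\beta\ge0$. A basic optimal solution of this linear program is $r$-sparse. Repeating a vector if necessary, we can therefore write $e=\sum_{j=1}^rb_jv_j$. Here $b$ is a probability vector, and each $v_j$ is a positive multiple of some $y_i$ with $\|v_j\|=R\le\sqrt r$.

Put $a=k/r$ and $N_{jl}=(e-av_j,e-av_l)-\gamma^2$. By (5), Lemma 4.1 applies with $n=r$. It gives
$$\gamma^2\le(1-a)^2\|e\|^2+ca^2\big(R^2-\|e\|^2\big).$$
Here $ca^2=a(1-a)/(r-1)\le(1-a)^2$. So we may replace $\|e\|$ by $1$ and $R^2$ by $r$, and obtain
$$\gamma^2\le(1-a)^2+a(1-a)=1-k/r .$$

Now let $C=\mathbb R^p_+$. Let $u^1,\dots,u^p$ be the images of the coordinate functionals, multiplied by positive numbers so that $(u^j,\alpha)=1$. Put $b_i^0=\alpha_i^2$ and $v_{ij}=u_i^j/\alpha_i-1$. For each $j$,
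$$\sum_ib_i^0v_{ij}=0,\qquad\sum_ib_i^0v_{ij}^2=\|u^j\|^2-1\le\gamma^{-2}-1 .$$
Thus Lemma 4.2 applies with $\sigma^2\le p(\gamma^{-2}-1)$. If $400\sigma<k$, it gives a $k$-sparse $b\ge0$ with $\sum_ib_iu_i^j/\alpha_i>0$ for all $j$. This contradicts (ii) for the support of $b$. Hence $k^2\le400^2p(\gamma^{-2}-1)$, which is the assertion. □

**THEOREM 4.1.** *Let $X_i$, $K_i$, $Y$ and $C$ be as in Section 1, with $A_i\equiv K_i$. Let $1\le k<r$, and let $q_*$ be given by (4). If $\{f_i\}_{i\in I}$ is relatively $q$-monotone with $q<q_*$, then*
$$\|x-x^0\|\le\frac{24m}{(1-q)(q_*^2-q^2)}\operatorname{diam}K_s,\qquad\forall x\in K^{(k)},\ x^0\in K_s. \tag{6}$$
*In particular, if $K_s$ is a singleton, then $K^{(k)}=K_s$.*

*Proof.* Put $D=\operatorname{diam}K_s$, $d=x-x^0$ and $\ell=\|d\|$. We may assume $\ell>D$. It suffices to show that $m\varepsilon\ge(q_*^2-q^2)/4$ for every $\varepsilon>6D/((1-q)\ell)$. In doing so we may assume $m\varepsilon<1$.

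Let $h=d/\ell$ and $w^\xi=f^\xi(x)-f^\xi(x^0)$. Define
$$\alpha_i=(\|h_i\|^2+\varepsilon)^{1/2},\qquad u_i^\xi=\frac{(w_i^\xi,h_i)-\varepsilon(w^\xi,h)}{\alpha_i}. \tag{7}$$
Then $\|\alpha\|^2=1+m\varepsilon$ and $(u^\xi,\alpha)=(1-m\varepsilon)(w^\xi,h)$. The Cauchy–Schwarz inequality gives $(u_i^\xi)^2\le\|w_i^\xi\|^2+\varepsilon\|w^\xi\|^2$, and so $\|u^\xi\|\|\alpha\|\le(1+m\varepsilon)\|w^\xi\|$. By (1), condition (i) of Lemma 4.3 holds with
$$\gamma=\frac{1-m\varepsilon}{1+m\varepsilon}\sqrt{1-q^2}. \tag{8}$$

To verify (ii), let $1\le|S|\le k$. Choose $\xi\in\bigcap_{i\in S}\Lambda_i(x)$ and rescale it so that $\tau=1$ in Definition 2.1. Let $x'\in K_s$ solve the scalar variational inequality for $f^\xi$. Put $d'=x-x'$ and $w'=f^\xi(x)-f^\xi(x')$. For $i\in S$ we have
$$(f_i^\xi(x),d_i')\le0\le(f_i^\xi(x'),d_i'),$$
so $(w_i',d_i')\le0$. Moreover $\|d-d'\|\le D$, $\|w^\xi-w'\|\le2D$ and $\|w'\|\le4\ell$. Therefore
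$$(w_i^\xi,d_i)\le(w_i^\xi-w_i',d_i)+(w_i',d_i-d_i')\le6D\ell\le\varepsilon(1-q)\ell^2\le\varepsilon(w^\xi,d).$$
This says that $u_i^\xi\le0$.

Lemma 4.3 now gives $\gamma\le\sqrt{1-q_*^2}$. By (8),
$$m\varepsilon\ge\frac{\sqrt{1-q^2}-\sqrt{1-q_*^2}}{\sqrt{1-q^2}+\sqrt{1-q_*^2}}\ge\frac{q_*^2-q^2}4. \qquad\square$$

**REMARK 4.1.** For fixed $k$ and $r$, the growth of the constant in (6) as $q\uparrow\sqrt{k/r}$ has the right order. Take $m=p=r$, $C=C_k$, $K_i=[0,1]$ and $f_i^\lambda(x)=x_i-\lambda_i(sz+1-s)$, where $0<s<1$ and $z$ is the mean of the $x_i$. Then $q=s\sqrt{k/r}$ and $\mathbf 1\in K^{(k)}$, whereas $K_s=\frac{1-s}{1-sk/r}B$.

Say that *uniqueness transfers* in a class of problems if $K^{(k)}=K_s$ for every member in which $K_s$ is a singleton.

**COROLLARY 4.1.** *Fix $m$, $p$ and $1\le k<r$, and consider relatively $q$-monotone problems with $A_i\equiv K_i$.*

(i) *Uniqueness transfers for all cones $C$ if and only if $q<\sqrt{k/r}$.*

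(ii) *Let $k=1$ and $m\ge p(p+1)/2$. For each fixed cone $C$, uniqueness transfers if and only if $q<1/\sqrt p$.*

(iii) *Let $C=\mathbb R^p_+$ and $m\ge p$. Uniqueness transfers if $q/\sqrt{1-q^2}<k/(400\sqrt p)$, and it does not if $q/\sqrt{1-q^2}\ge2k/\sqrt p$.*

*Proof.* The positive assertions follow from Theorem 4.1. The negative ones follow from Remark 3.1(b) and (c), from the proof of Theorem 3.2 with $g(z)=z$ and $Z=G\neq\{0\}$, and from Example 3.1, respectively. Players with $X_i=\{0\}$ are added when needed. □

So for fixed $q\in(0,1)$ and $m\ge p$, the least coalition size for which uniqueness transfers is $\lfloor q^2p\rfloor+1$ in the worst case over cones. For the Pareto cone it has order $\sqrt p$.

For the system, the threshold also governs the topology of the solution set, whether or not $K_s$ is a singleton.

**THEOREM 4.2.** *Let $X_i$, $K_i$, $Y$ and $C$ be as in Section 1, with $A_i\equiv K_i$ and $r\ge2$. If $\{f_i\}_{i\in I}$ is relatively $q$-monotone with $q<1/\sqrt r$, then $K_{ss}$ is compact, path connected and locally connected, and it has the Čech cohomology of a point.*

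*Proof.* Let $(\xi_1,\dots,\xi_m)\in B^m$. The scalar variational inequality for the continuous map $(f_i^{\xi_i})_{i\in I}$ on $K$ has a solution by Schauder's theorem.

Suppose it has two solutions $x\ne x^0$. Define $w^\xi$, $h$, $\alpha$ and $u^\xi$ as in (7), with any $0<\varepsilon<1/m$. Condition (i) of Lemma 4.3 holds with the constant (8), as before. Since $(w_i^{\xi_i},h_i)\le0$ for every $i$, condition (ii) holds with $k=1$. Letting $\varepsilon\to0$ gives $q^2\ge1/r$, a contradiction.

The solution is therefore a function $B^m\to K$. Its graph is closed, so it is continuous. By Lemma 2.1 its image is $K_{ss}$, which is thus a Peano continuum. Its fibres $\prod_i\Lambda_i(x)$ are compact and convex, so the Vietoris–Begle theorem gives the last assertion. □

Connectedness can fail for intermediate coalition sizes, however small $q>0$ is.

**EXAMPLE 4.1.** Let $2\le k<r=m=p$, $C=\mathbb R^r_+$ and $0<q<1$. Let $Z\subseteq[0,1/(2r)]^r$ be nonempty and compact, and put $\rho(t)=\min\{1,\operatorname{dist}(t,Z)\}$. Player $i$ controls $t_i\in[0,1]$, and player $1$ also controls $s\in[0,1]^r$. For $\lambda$ in the unit simplex put
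$$f^\lambda(t,s)=(t-\lambda,\ s-q\rho(t)\lambda).$$
This family is relatively $q$-monotone. We have $\Lambda_i=\{\lambda:\lambda_i=t_i\}$ for $i\ge2$, and $\Lambda_1=\{\lambda:\lambda_1=t_1,\ q\rho(t)\lambda=s\}$.

If $t\notin Z$, then $\Lambda_1$ has at most one point, so $(t,s)\in K^{(k)}$ implies $(t,s)\in K_s$. If $t\in Z$, then $t$ is not in the simplex, but any $k$ of its coordinates extend to a point of the simplex. Hence $K^{(k)}$ is the disjoint union of the compact sets $K_s$ and $Z\times\{0\}$.
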